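\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\kp}{k_{\mathrm{pol}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Mercer Kernels as Limits of Ridge Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

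\begin{abstract}
Dziedziul, Kryzhevich and Wieczy\'nski proved that sums of products $g(\lan w,x\ran)h(\lan w,y\ran)$ are not dense in $C(\R^{2d})$ for $d>1$. We determine which Mercer kernels are limits of ridge kernels, that is, of such sums with $g=h$ and positive coefficients. A limit must solve John's ultrahyperbolic equations. We prove that this condition is sufficient on every convex domain in the plane, and on $\R^d$ for every $d$ if $k(x,x)=o(|x|^4)$. The dimension two and the exponent four are both sharp. For solutions of polynomial growth, the only further obstacle lies in a finite-dimensional space of polynomials. We also give a rate of approximation, and we describe all limits of Rahimi--Recht cosine kernels, both with real and with positive coefficients.
\end{abstract}

\maketitle

\section{Introduction}

Let $U\subset\R^d$ be a nonempty open convex set. By a \emph{Mercer kernel} on $U$ we mean a continuous symmetric function $k:U\times U\to\R$ all of whose Gram matrices $[k(x_i,x_j)]$ are positive semidefinite. Its reproducing kernel Hilbert space is denoted by $\calH_k$. Following Dziedziul, Kryzhevich and Wieczy\'nski \cite{DKW}, we call a finite sum
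\begin{equation}\label{ridge}
r(x,y)=\sum_{j=1}^m g_j(\lan w_j,x\ran)\,g_j(\lan w_j,y\ran),\qquad w_j\in\Sp^{d-1},\quad g_j\in C(\R,\R),
\end{equation}
a \emph{ridge kernel}. Positive coefficients and biases are absorbed in the profiles $g_j$. Ridge kernels form a convex cone $\calR$. It contains the cone $\calC$ of \emph{Rahimi--Recht kernels}
\[
\sum_{j=1}^m c_j\cos(\lan w_j,x\ran+b_j)\cos(\lan w_j,y\ran+b_j),\qquad c_j\ge0,\quad w_j\in\R^d,\quad b_j\in\R,
\]
and it is contained in the linear space
\[
\calM=\spa\{g(\lan w,x\ran)h(\lan w,y\ran): w\in\R^d,\ g,h\in C(\R,\R)\}.
\]
Closures are taken with respect to uniform convergence on compact subsets of $U\times U$. They are written $\overline{\calR}(U)$ and $\overline{\calM}(U)$, and we omit $U$ when $U=\R^d$.

Rahimi and Recht \cite{RR} deduced from Bochner's theorem that every shift-invariant Mercer kernel lies in $\overline{\calC}$. The main approximation theorem of \cite{DKW}, Theorem 3.1 there, states that $\overline{\calM}\ne C(\R^{2d})$ for $d>1$. Using the theory of Lin and Pinkus \cite{LP}, that paper also finds polynomials which generate $\overline{\calM}$, and it shows that continuous symmetric shift-invariant functions lie in $\overline{\spa}\,\calC$. Later Tian \cite{Tian} identified the limits of averaged ridge kernels with the closed cone generated by their atoms, and gave a density criterion for this cone to contain all Mercer kernels. These results do not decide whether a given kernel which is not shift invariant can be approximated with positive coefficients. Positivity matters, because it is what makes the approximant a kernel.

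Our results are the following. The starting point is the system of F.~John \cite{John},
\begin{equation}\label{J}
\frac{\partial^2k}{\partial x_i\partial y_j}=\frac{\partial^2k}{\partial x_j\partial y_i},\qquad 1\le i<j\le d,
\end{equation}
which we always understand in the sense of distributions. Its continuous solutions form exactly $\overline{\calM}(U)$, see Proposition \ref{linear}. This is a short consequence of a classical approximation theorem. The main result concerns the cone. For a Mercer kernel $k$ we prove that
\begin{equation}\label{main}
k\in\overline{\calR}(U)\quad\Longleftrightarrow\quad k\text{ solves \eqref{J}}
\end{equation}
in each of two cases:
\begin{enumerate}[(i)]
\item $d\le2$, with no further assumption (Theorem \ref{plane});
\item $d$ is arbitrary, $U=\R^d$ and $k(x,x)=o(|x|^4)$ as $|x|\to\infty$ (Corollary \ref{four}).
\end{enumerate}
In particular, \eqref{main} holds for all bounded Mercer kernels on $\R^d$. Both cases are sharp. For every $d\ge3$, Theorem \ref{example} gives a Mercer solution of \eqref{J} with $k(x,x)=O(1+|x|^4)$ which is not a limit of ridge kernels on any ball. This kernel is a polynomial, and Theorem \ref{growth} explains why. A Mercer solution of polynomial growth belongs to $\overline{\calR}$ if and only if the reproducing kernel of the polynomials in $\calH_k$ is itself a finite sum \eqref{ridge}. In the remaining cases, where $d\ge3$ and either $U\neq\R^d$ or the growth is faster than polynomial, we have a necessary and sufficient condition only in terms of operators (Theorem \ref{criterion}). Theorem \ref{rate} adds the rate $m^{-1/2}$ for bounded kernels with Lipschitz feature maps.

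The second part answers the question of \cite{DKW} about products of cosines. By Theorem \ref{cosine}, $\overline{\spa}\,\calC$ consists of the continuous functions $f(x-y)+g(x+y)$ with $f$ even, and $\overline{\calC}$ consists of the Mercer kernels of this form which have polynomial growth.

Several of the ideas we use are classical. Representing a positive definite kernel by the spectral theorem for operators on its Hilbert space is the method of Krein and Berezanskii \cite{Ber}. Lopotko \cite{Lop} applied it to kernels $f(x-y)+g(x+y)$ built from even functions of one and two variables. Spectral representations of cosine operator families go back to Kurepa and Maltese, see \cite{Mal}. For polynomial kernels, case (i) is dual to the known fact that nonnegative quadratic forms on a rational normal scroll are sums of squares \cite{BSV}. Our counterexample comes from the quartic of Choi and Lam \cite{CL}. Nonnegative polynomials which are not sums of squares play a similar role in Rudin's work on the extension problem \cite{Rudin}.

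\section*{\large Approximation by ridge kernels}

\section{Preliminaries}

A \emph{feature map} of a Mercer kernel $k$ is a map $\Phi$ from $U$ to a real Hilbert space $H$ such that $k(x,y)=\lan\Phi(x),\Phi(y)\ran$. It is automatically continuous. The closed span of its values is identified with $\calH_k$ by $\Phi(x)\mapsto k(\cdot,x)$. For $\varphi,\psi\in C_c^\infty(U)$ we put
\[
\Phi[\varphi]=\int\varphi(x)\Phi(x)\,dx,\qquad
Q(\varphi,\psi)=\lan\Phi[\varphi],\Phi[\psi]\ran=\iint k(x,y)\varphi(x)\psi(y)\,dx\,dy.
\]
If $k$ solves \eqref{J}, then for all $i,j$
\begin{equation}\label{swap}
Q(\partial_i\varphi,\partial_j\psi)=Q(\partial_j\varphi,\partial_i\psi).
\end{equation}
The closed unit ball of $\R^d$ is denoted by $\B$.

We recall the approximation theorem of Malgrange, Ehrenpreis and Palamodov, see \cite[Section 7.6]{Hor}. It is needed only for the sufficiency part of Proposition \ref{linear}.

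\begin{theorem}\label{MEP}
Consider a finite system of homogeneous linear partial differential equations with constant coefficients on an open convex set $V\subset\R^n$. Every smooth solution is a limit in $C^\infty(V)$ of finite sums of solutions of the form $p(z)e^{\lan\zeta,z\ran}$, where $p$ is a complex polynomial and $\zeta\in\mathbb C^n$.
\end{theorem}

\begin{proposition}\label{linear}
A function $k\in C(U\times U,\R)$ belongs to $\overline{\calM}(U)$ if and only if it solves \eqref{J}.
\end{proposition}

\begin{proof}
For $k=g(\lan w,x\ran)h(\lan w,y\ran)$ with smooth $g,h$, both sides of \eqref{J} equal $w_iw_jg'h'$. Locally uniform limits of solutions are solutions, so \eqref{J} is necessary.

Conversely, let $k$ be a solution and let $K\subset U$ be compact. Mollify $k$, apply Theorem \ref{MEP} on a convex neighbourhood of $K\times K$, and take real parts. This approximates $k$ on $K\times K$ by real entire solutions. In the Taylor series of an entire solution, the part $k_{p,q}$ which is homogeneous of degree $p$ in $x$ and $q$ in $y$ is again a solution. So it suffices to show that $k_{p,q}\in\calM$. Write
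\[
k_{p,q}(x,y)=T(x,\dots,x;y,\dots,y),
\]
where $T$ is multilinear and symmetric in each of the two groups of arguments. If $p,q\ge1$, then \eqref{J} and polarization show that $T$ is unchanged when the first arguments of the two groups are exchanged. Hence $T$ is symmetric in all its arguments, which is also true if $pq=0$. Symmetric tensors are spanned by the powers $w^{\otimes(p+q)}$. Therefore $k_{p,q}$ is a linear combination of functions $\lan w,x\ran^p\lan w,y\ran^q$.
\end{proof}

\section{Characterization of $\overline{\calR}(U)$ by direction systems}

We replace the matrix $ww^\top$ of a single direction by a matrix of operators.

\begin{definition}
A \emph{direction system} on a real Hilbert space $H$ is a family $(P_{ij})_{i,j=1}^d$ of commuting bounded self-adjoint operators such that
\begin{equation}\label{system}
P_{ij}=P_{ji},\qquad \sum_lP_{il}P_{lj}=P_{ij},\qquad \sum_iP_{ii}=I.
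\end{equation}
A continuous map $\Phi:U\to H$ is \emph{adapted} to the system if
\begin{equation}\label{adapted}
\sum_jP_{ij}\Phi[\partial_j\varphi]=\Phi[\partial_i\varphi],\qquad \varphi\in C_c^\infty(U),\quad i=1,\dots,d.
\end{equation}
\end{definition}

By \eqref{system}, every point of the joint spectrum of the $P_{ij}$ is a real symmetric idempotent matrix of trace one. Such a matrix equals $ww^\top$ with $w\in\Sp^{d-1}$. The spectral theorem and a Borel choice of the sign of $w$ give a projection-valued measure $E$ on the sphere such that
\begin{equation}\label{spectral}
P_{ij}=\int_{\Sp^{d-1}}w_iw_j\,dE(w).
\end{equation}

\begin{theorem}\label{criterion}
A Mercer kernel $k$ on $U$ belongs to $\overline{\calR}(U)$ if and only if some feature map of $k$ is adapted to a direction system.
\end{theorem}

\begin{proof}
\textbf{Step 1. Sufficiency.} Let $\Phi$ be adapted. Fix a compact convex set $K\subset U$ with nonempty interior, and an open set $V\supset K$ whose closure is a compact subset of $U$. Mollifications of $\Phi$ converge to $\Phi$ uniformly on $K$. So we may assume that $\Phi$ is smooth near $\overline V$ and that $\sum_jP_{ij}\partial_j\Phi=\partial_i\Phi$ there.

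Let $\delta>0$. Divide $\Sp^{d-1}$ into finitely many nonempty Borel sets $S_a$ of diameter at most $\delta$, choose $u_a\in S_a$, and put $\Phi_a=E(S_a)\Phi$. The maps $\Phi_a$ take values in mutually orthogonal subspaces, and their sum is $\Phi$. For $v\in\R^d$, formula \eqref{spectral} gives
\[
\partial_v\Phi_a=\sum_j\Big(\int_{S_a}\lan v,w\ran w_j\,dE(w)\Big)\partial_j\Phi_a.
\]
If $v\perp u_a$, then $|\lan v,w\ran|\le\delta|v|$ on $S_a$. Hence
\begin{equation}\label{transverse}
\|\partial_v\Phi_a\|^2\le d\,\delta^2|v|^2\sum_j\|\partial_j\Phi_a\|^2,\qquad v\perp u_a.
\end{equation}
Let $p_a$ and $q_a$ be points of $K$ where $\lan u_a,\cdot\ran$ attains its minimum and its maximum. Define
\[
\pi_a(x)=p_a+\frac{\lan u_a,x-p_a\ran}{\lan u_a,q_a-p_a\ran}(q_a-p_a),\qquad
\Psi(x)=\sum_a\Phi_a(\pi_a(x)).
\]
The affine map $\pi_a$ sends $K$ into $K$ and depends only on $\lan u_a,x\ran$. Moreover, $x-\pi_a(x)\perp u_a$. We apply \eqref{transverse} along the segment from $\pi_a(x)$ to $x$, and then the interior Sobolev inequality. For $x\in K$ this gives
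\begin{align*}
\|\Phi(x)-\Psi(x)\|^2&=\sum_a\|\Phi_a(x)-\Phi_a(\pi_a(x))\|^2
\le C\delta^2\sum_a\sup_K\sum_j\|\partial_j\Phi_a\|^2\\
&\le C'\delta^2\sum_a\sum_{|\alpha|\le d+1}\int_V\|\partial^\alpha\Phi_a\|^2
=C'\delta^2\sum_{|\alpha|\le d+1}\int_V\|\partial^\alpha\Phi\|^2.
\end{align*}
The Sobolev inequality for $H$-valued maps follows from the scalar one by summing over an orthonormal basis. So $C'$ depends only on $d$, $K$ and $V$, and not on the partition. Consequently, $k_\delta(x,y)=\lan\Psi(x),\Psi(y)\ran$ tends to $k$ uniformly on $K\times K$ as $\delta\to0$.

Let $(e_l)$ be an orthonormal basis of the closed span of the sets $\Phi_a(K)$, which is separable. Then
\begin{equation}\label{kdelta}
k_\delta(x,y)=\sum_a\sum_l\lan\Phi_a(\pi_a(x)),e_l\ran\,\lan\Phi_a(\pi_a(y)),e_l\ran.
\end{equation}
Each term is the restriction of a ridge kernel to $K\times K$. The series converges uniformly on the diagonal by Dini's theorem, and hence on $K\times K$ by the Cauchy--Schwarz inequality. Thus $k\in\overline{\calR}(U)$.

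\textbf{Step 2. Necessity.} The kernel \eqref{ridge} has the feature map $x\mapsto(g_l(\lan w_l,x\ran))_{l=1}^m\in\R^m$. The diagonal matrices $\operatorname{diag}(w_{l,i}w_{l,j})_{l=1}^m$ form a direction system. The map is adapted to it, since $\int g(\lan w,x\ran)\partial_v\varphi(x)\,dx=0$ for $v\perp w$.

Now let $r_n\in\calR$ converge to $k$, and let $H_n$, $\Phi_n$, $P^{(n)}_{ij}$ be the objects just described for $r_n$. Fix a free ultrafilter $\omega$ on $\mathbb N$. On bounded sequences $(h_n)$ with $h_n\in H_n$, consider the semi-inner product $\lim_\omega\lan h_n,h_n'\ran$. Dividing by null vectors and completing, we get a Hilbert space $H$. The contractions $P^{(n)}_{ij}$ act termwise and define a direction system on $H$. The classes $\Phi(x)$ of the sequences $(\Phi_n(x))$ form a feature map of $k$.

For $\varphi\in C_c^\infty(U)$, let $h$ be the class of $(\Phi_n[\varphi])$. Locally uniform convergence gives $\lan h,\Phi(y)\ran=\int k(x,y)\varphi(x)\,dx$, and
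\[
\|h\|^2=\lan h,\Phi[\varphi]\ran=\|\Phi[\varphi]\|^2=Q(\varphi,\varphi).
\]
Hence $h=\Phi[\varphi]$. So \eqref{adapted} passes from the maps $\Phi_n$ to $\Phi$.
\end{proof}

\begin{corollary}\label{finite}
If a polynomial $k(x,y)$ belongs to $\overline{\calR}(U)$ for some $U$, then on all of $\R^d\times\R^d$ it is a finite sum \eqref{ridge} with polynomial profiles.
\end{corollary}

\begin{proof}
As a limit of ridge kernels, $k$ is a Mercer kernel on $U$. Let $n$ bound its degree in $x$, and let $\calR_n$ be the cone of ridge kernels whose profiles are polynomials of degree at most $n$. This cone is generated by the kernels $q(x)q(y)$, where $q$ is a ridge polynomial of degree at most $n$ with $\int_\B q^2=1$. These kernels form a compact subset of a finite-dimensional space. Their convex hull is compact, and it omits zero because $\int_\B r(x,x)\,dx=1$ on it. Therefore $\calR_n$ is closed.

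Take an adapted feature map $\Phi$ of $k$. For $|\alpha|>n$ we have $\|\Phi[\partial^\alpha\varphi]\|^2=Q(\partial^\alpha\varphi,\partial^\alpha\varphi)=0$. So $\Phi$ is an $H$-valued polynomial of degree at most $n$. In Step 1 no mollification is then needed, the sum \eqref{kdelta} is finite, and $k_\delta\in\calR_n$ because the maps $\pi_a$ are affine. Letting $\delta\to0$ gives $k\in\calR_n$.
\end{proof}

\section{Mercer kernels in the plane}

\begin{theorem}\label{plane}
Let $d\le2$ and let $U\subset\R^d$ be open and convex. Then $\overline{\calR}(U)$ is the set of all Mercer kernels on $U$ which solve \eqref{J}.
\end{theorem}

\begin{proof}
Every element of $\overline{\calR}(U)$ is a Mercer kernel, and it solves \eqref{J} by Proposition \ref{linear}. Conversely, let $\Phi:U\to H$ be a feature map of a Mercer solution. We construct a direction system to which it is adapted. For $d=1$ take $P_{11}=I$.

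Let $d=2$. On $H\oplus H$ put $J(h,h')=(-h',h)$, so that $J^*=J^{-1}=-J$. Call a subspace $\calL$ isotropic if $\calL\perp J\calL$. By \eqref{swap}, the subspace
\[
\calL_0=\{(\Phi[\partial_1\varphi],\Phi[\partial_2\varphi]):\varphi\in C_c^\infty(U)\}
\]
is isotropic. By Zorn's lemma it lies in a maximal isotropic subspace $\calL$, which is necessarily closed. The space is real, so $\lan Jv,v\ran=0$ for every $v$. If $v\perp\calL+J\calL$, it follows that $\calL+\R v$ is isotropic, whence $v\in\calL$ and $v=0$. Thus $\calL^\perp=J\calL$.

Write the orthogonal projection onto $\calL$ as
\[
P=\begin{pmatrix}A&B\\B^*&D\end{pmatrix}.\qquad\text{Then}\qquad
I-P=JPJ^{-1}=\begin{pmatrix}D&-B^*\\-B&A\end{pmatrix}.
\]
Hence $A+D=I$ and $B=B^*$. The identity $P^2=P$ gives $AB+BD=B$, that is, $AB=BA$. So the entries of $P$ are commuting self-adjoint operators satisfying \eqref{system}. The inclusion $\calL_0\subset\calL$ is exactly \eqref{adapted}, and Theorem \ref{criterion} applies.
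\end{proof}

\section{Mercer kernels of polynomial growth}

In this section $U=\R^d$ and $d$ is arbitrary. A Mercer kernel has \emph{polynomial growth} if $k(x,x)\le C(1+|x|)^N$ for some $C$ and $N$. Since
\begin{equation}\label{pointwise}
|h(x)|\le\|h\|_{\calH_k}\sqrt{k(x,x)},\qquad h\in\calH_k,
\end{equation}
the polynomials in $\calH_k$ then form a finite-dimensional subspace. Let $p_1,\dots,p_s$ be an orthonormal basis of it. Its reproducing kernel
\[
\kp(x,y)=\sum_{l=1}^sp_l(x)p_l(y)
\]
will be called the \emph{polynomial part} of $k$.

\begin{theorem}\label{growth}
Let $k$ be a Mercer kernel on $\R^d$ of polynomial growth.
\begin{enumerate}[\rm(a)]
\item If $k$ solves \eqref{J}, then $k-\kp\in\overline{\calR}$.
\item We have $k\in\overline{\calR}$ if and only if $k$ solves \eqref{J} and $\kp\in\calR$.
\end{enumerate}
\end{theorem}

\begin{proof}
By polynomial growth, $\Phi[\cdot]$ and $Q$ extend continuously to real Schwartz functions. Relations \eqref{swap} and \eqref{adapted}, when they hold, extend with them.

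\textbf{Step 1. Separating the polynomials.} Let $\calS_0$ be the space of real Schwartz functions whose Fourier transforms vanish near the origin. The Laplacian $\Delta$ is a bijection of $\calS_0$. Take $\Phi(x)=k(\cdot,x)\in\calH_k$ and put
\[
H_0=\overline{\{\Phi[u]:u\in\calS_0\}}=\overline{\{\Phi[\Delta u]:u\in\calS_0\}}.
\]
For $h\in\calH_k$ we have $\lan h,\Phi[u]\ran=\int hu$. So $h\perp H_0$ if and only if the Fourier transform of the tempered distribution $h$ is supported at the origin, that is, if and only if $h$ is a polynomial. Let $\Pi$ be the orthogonal projection onto $H_0$. Then $\Pi\Phi$ is a feature map of $k-\kp$, and $(I-\Pi)\Phi$ is a feature map of $\kp$.

\textbf{Step 2. Proof of} (a). For $u,v\in\calS_0$, one application of \eqref{swap} gives
\[
\sum_{i,j}\|\Phi[\partial_i\partial_ju]\|^2=\sum_{i,j}Q(\partial_i\partial_ju,\partial_j\partial_iu)
=\sum_{i,j}Q(\partial_j^2u,\partial_i^2u)=\|\Phi[\Delta u]\|^2,
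\]
and two applications give
\[
Q(\partial_i\partial_ju,\Delta v)=\sum_lQ(\partial_l\partial_ju,\partial_i\partial_lv)=Q(\Delta u,\partial_i\partial_jv).
\]
By the first identity, the formula
\[
P_{ij}\Phi[\Delta u]=\Phi[\partial_i\partial_ju],\qquad u\in\calS_0,
\]
is unambiguous and extends to a contraction of $H_0$. By the second identity, $P_{ij}$ is self-adjoint. The operators $\partial_i\partial_j\Delta^{-1}$ on $\calS_0$ commute and satisfy \eqref{system}, so the same holds for the $P_{ij}$. Finally, for $\varphi\in C_c^\infty(\R^d)$ and $u\in\calS_0$,
\[
\Big\lan\sum_jP_{ij}\Pi\Phi[\partial_j\varphi],\Phi[\Delta u]\Big\ran
=\sum_jQ(\partial_j\varphi,\partial_i\partial_ju)
=Q(\partial_i\varphi,\Delta u)
=\lan\Pi\Phi[\partial_i\varphi],\Phi[\Delta u]\ran.
\]
The vectors $\Phi[\Delta u]$ are dense in $H_0$, so $\Pi\Phi$ is adapted. Theorem \ref{criterion} gives (a).

\textbf{Step 3. Proof of} (b). Sufficiency follows from (a). Let $k\in\overline{\calR}$. Then $k$ solves \eqref{J}. By Theorem \ref{criterion}, the map $\Phi$ is adapted to a direction system $(P_{ij})$ on some Hilbert space $H\supset\calH_k$. By \eqref{spectral} we have $P_{il}P_{jn}=P_{ij}P_{ln}$. For $u\in\calS_0$, repeated use of \eqref{adapted} now gives
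\[
\Phi[\partial_i\partial_ju]=\sum_{l,n}P_{il}P_{jn}\Phi[\partial_n\partial_lu]
=P_{ij}\sum_{l,n}P_{ln}\Phi[\partial_n\partial_lu]=P_{ij}\Phi[\Delta u].
\]
Thus $H_0$ is invariant under the self-adjoint operators $P_{ij}$, and they commute with the projection $\Pi$ of $H$ onto $H_0$. It follows that $(I-\Pi)\Phi$ is adapted. Hence $\kp\in\overline{\calR}$, and Corollary \ref{finite} gives $\kp\in\calR$.
\end{proof}

\begin{corollary}\label{four}
Let $k$ be a Mercer kernel on $\R^d$ with $k(x,x)=o(|x|^4)$ as $|x|\to\infty$. Then $k\in\overline{\calR}$ if and only if $k$ solves \eqref{J}.
\end{corollary}

\begin{proof}
By \eqref{pointwise}, each polynomial $p_l$ is $o(|x|^2)$ and hence affine. Affine functions are ridge functions, so $\kp\in\calR$.
\end{proof}

The same closure can be reached with a single activation function. Enumerate the polynomials in one variable with rational coefficients as $q_1,q_2,\dots$, and choose $\sigma\in C(\R)$ with $\sigma(t+3n)=q_n(t)$ for $|t|\le1$. This is the device of Maiorov and Pinkus \cite{MP}. Every continuous ridge function is then a locally uniform limit of functions $\sigma(\lan w,x\ran+b)$ with $w\in\R^d$ and $b\in\R$. So Theorem \ref{plane} and Corollary \ref{four} also hold for the ridge kernels built from this $\sigma$.

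\section{A quadratic kernel outside $\overline{\calR}$}

We now show that neither $d\le2$ in Theorem \ref{plane} nor $o(|x|^4)$ in Corollary \ref{four} can be relaxed.

\begin{theorem}\label{example}
Let $d\ge3$ and $k_*(x,y)=\lan\Phi(x),\Phi(y)\ran$, where $\Phi:\R^d\to\R^5$ is given by
\[
\Phi(x)=\Big(x_1+2x_2x_3,\ \ x_2+2x_1x_3,\ \ 2x_3+x_1x_2,\ \ 2x_1^2+2x_2^2+\tfrac12x_3^2,\ \ \tfrac{\sqrt{15}}2(x_1^2-x_2^2)\Big).
\]
Then $k_*$ is a Mercer kernel which solves \eqref{J}, and $k_*(x,x)=O(1+|x|^4)$. However, $k_*\notin\overline{\calR}(U)$ for every nonempty open convex set $U$.
\end{theorem}

\begin{proof}
The Mercer property and the growth bound are clear. We have $\partial_j\Phi=0$ for $j>3$, and
\begin{align*}
\partial_1\Phi&=(1,\,2x_3,\,x_2,\,4x_1,\,\sqrt{15}\,x_1),\\
\partial_2\Phi&=(2x_3,\,1,\,x_1,\,4x_2,\,-\sqrt{15}\,x_2),\\
\partial_3\Phi&=(2x_2,\,2x_1,\,2,\,x_3,\,0).
\end{align*}
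Therefore
\begin{align*}
\lan\partial_1\Phi(x),\partial_2\Phi(y)\ran&=2(x_3+y_3)+x_1y_2+x_2y_1,\\
\lan\partial_1\Phi(x),\partial_3\Phi(y)\ran&=2(x_2+y_2)+4(x_1y_3+x_3y_1),\\
\lan\partial_2\Phi(x),\partial_3\Phi(y)\ran&=2(x_1+y_1)+4(x_2y_3+x_3y_2).
\end{align*}
These expressions are symmetric in $x$ and $y$, which is \eqref{J}.

Consider the linear functional
\[
\Lambda k=\big(\partial_{x_1}\partial_{y_1}+\partial_{x_2}\partial_{y_2}
+\partial_{x_1}\partial_{x_2}\partial_{y_1}\partial_{y_2}+\partial_{x_3}^2\partial_{y_3}^2
-4\,\partial_{x_3}\partial_{y_1}\partial_{y_2}\big)k\,(0,0).
\]
Let $r=g(\lan w,x\ran)g(\lan w,y\ran)$ with a polynomial $g$, and put $a=g'(0)$, $b=g''(0)$. The inequality between the arithmetic and geometric means of four numbers gives
\[
\Lambda r=a^2w_1^2+a^2w_2^2+b^2w_1^2w_2^2+b^2w_3^4-4ab\,w_1w_2w_3\ge0.
\]
For $b=1$ this is the Choi--Lam quartic. If $k_*$ belonged to $\overline{\calR}(U)$, Corollary \ref{finite} would thus give $\Lambda k_*\ge0$. But $\partial_1\partial_2\Phi=(0,0,1,0,0)$ and $\partial_3^2\Phi=(0,0,0,1,0)$, so
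\[
\Lambda k_*=1+1+1+1-4\cdot2=-4.\qedhere
\]
\end{proof}

\section{Rate of approximation}

For shift-invariant kernels whose spectral measure has a second moment, $m$ random features give the uniform error $O(m^{-1/2})$ on compact sets, see \cite{RR,SS}. With free profiles, the same order holds for bounded solutions of \eqref{J} with a Lipschitz feature map. We combine Corollary \ref{four} with Maurey's sampling argument.

\begin{theorem}\label{rate}
Let $k$ be a Mercer kernel on $\R^d$ which solves \eqref{J}. Assume that for all $x,y$
\[
k(x,x)\le1,\qquad k(x,x)-2k(x,y)+k(y,y)\le L^2|x-y|^2.
\]
Then for every $R>0$ and $m\ge1$ there is a ridge kernel $k_m$ with $m$ terms such that
\[
\sup_{|x|,|y|\le R}|k(x,y)-k_m(x,y)|\le C(1+dL^2R^2)\sqrt{d/m},
\]
where $C$ is an absolute constant. The exponent $1/2$ of $m$ cannot be replaced by a larger one independent of $d$.
\end{theorem}

\begin{proof}
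By scaling we may take $R=1$. Let $\gamma$ be the restriction of the standard Gaussian measure to a centred ball, so large that the one-dimensional marginals of $\gamma$ have density at least $1/5$ on $[-1,1]$.

By Corollary \ref{four}, there are $r_n\in\calR$ converging to $k$. Convolve $r_n$ and $k$ in both variables with the same smooth probability density of small support. The resulting ridge kernels have smooth profiles, and they converge to the mollified $k$ locally uniformly with all derivatives. The mollified feature map of $k$ is still bounded by $1$ and $L$-Lipschitz. So there is a ridge kernel $r$ with smooth profiles $g_j$ and unit directions $w_j$, as close to $k$ on $\B\times\B$ as we wish, for which
\[
\int\sum_j\big(g_j^2+(g_j')^2\big)(\lan w_j,x\ran)\,d\gamma(x)
=\int\Big(r+\sum_i\partial_{x_i}\partial_{y_i}r\Big)(x,x)\,d\gamma(x)\le2(1+dL^2).
\]
Put $s_j^2=\int_{-1}^1(g_j^2+(g_j')^2)$ and $S=\sum_js_j^2$. Then $S\le10(1+dL^2)$. Terms with $s_j=0$ vanish on $\B\times\B$ and are discarded, and we may assume $S>0$. On $[-1,1]$ the functions $h_j=g_j/s_j$ satisfy $|h_j|\le2$ and $|h_j(t)-h_j(t')|\le|t-t'|^{1/2}$. For $z=(x,y)\in\B\times\B$ let $F_j(z)=h_j(\lan w_j,x\ran)h_j(\lan w_j,y\ran)$. Then
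\[
|F_j(z)|\le4,\qquad |F_j(z)-F_j(z')|\le4|z-z'|^{1/2}.
\]
Draw indices $j_1,\dots,j_m$ independently with probabilities $s_j^2/S$, and put $k_m=\frac Sm\sum_lF_{j_l}$. By Hoeffding's inequality, the centred process $X=(k_m-r)/S$ satisfies the sub-Gaussian bounds
\[
\|X(z)\|_{\psi_2}\le Cm^{-1/2},\qquad \|X(z)-X(z')\|_{\psi_2}\le Cm^{-1/2}|z-z'|^{1/2}.
\]
In the metric $|z-z'|^{1/2}$, the covering number of $\B\times\B$ at scale $t\le2$ is at most $(C/t^2)^{2d}$. Dudley's entropy bound \cite[Section 8.1]{Ver} yields
\[
\mathbb E\sup_z|X(z)|\le\frac C{\sqrt m}\Big(1+\int_0^2\sqrt{2d\log(C/t^2)}\,dt\Big)\le C'\sqrt{d/m}.
\]
This proves the estimate.

For the last assertion take $k=d^{-1}N^{-d-2}\sum_{\xi\in\{1,\dots,N\}^d}\cos\lan\xi,x-y\ran$, which satisfies the assumptions with $L=1$. On $[-\pi,\pi]^d$ with normalized measure, its integral operator has the eigenvalue $(2dN^{d+2})^{-1}$ with multiplicity $2N^d$. Its Hilbert--Schmidt distance from the operators of rank $m=N^d$ is therefore at least $(2d)^{-1}m^{-1/2-2/d}$. This bounds the uniform error from below for $R=\pi\sqrt d$.
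\end{proof}

\section*{\large Approximation by Rahimi--Recht kernels}

\section{Characterization of $\overline{\spa}\,\calC$ and $\overline{\calC}$}

Let $\calT$ be the space of functions $f(x-y)+g(x+y)$, where $f,g\in C(\R^d,\R)$ and $f$ is even.

\begin{theorem}\label{cosine}
For every $d\ge1$ we have $\overline{\spa}\,\calC=\calT$. Moreover, the following conditions are equivalent:
\begin{enumerate}[\rm(a)]
\item $k\in\overline{\calC}$;
\item $k\in\calT$ is a Mercer kernel and $k(x,x)=O(1+|x|^2)$;
\item $k\in\calT$ is a Mercer kernel of polynomial growth.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. The closed span.} Put $F(u,v)=k(\frac{v+u}2,\frac{v-u}2)$. A continuous $k$ lies in $\calT$ if and only if
\[
F(u,v)=F(u,0)+F(0,v)-F(0,0),\qquad F(u,0)=F(-u,0).
\]
So $\calT$ is closed. The identity
\[
2\cos(\lan w,x\ran+b)\cos(\lan w,y\ran+b)=\cos\lan w,x-y\ran+\cos(\lan w,x+y\ran+2b)
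\]
shows that $\calC\subset\calT$. Used for $b$ and $b+\pi/2$, it shows that both terms on the right lie in $\spa\calC$. By the Stone--Weierstrass theorem, the functions $\cos(\lan w,\cdot\ran+b)$ span a dense subspace of $C(\R^d)$. Taking even parts, we see that the functions $\cos\lan w,\cdot\ran$ span a dense subspace of the even functions. Hence $\overline{\spa}\,\calC=\calT$.

\textbf{Step 2.} (a)$\Rightarrow$(b). Only the growth bound needs proof. For some $c=c(d)>0$ and all $w,b$,
\begin{align*}
\int_\B\cos^2(\lan w,z\ran+b)\,dz&=\cos^2b\int_\B\cos^2\lan w,z\ran\,dz+\sin^2b\int_\B\sin^2\lan w,z\ran\,dz\\
&\ge c\,\big(\cos^2b+\min(1,|w|^2)\sin^2b\big).
\end{align*}
On the other hand, $\cos^2(\lan w,x\ran+b)\le2(1+|x|^2)(\cos^2b+\min(1,|w|^2)\sin^2b)$. So every $k\in\calC$ satisfies
\[
k(x,x)\le\frac2c\,(1+|x|^2)\int_\B k(z,z)\,dz.
\]
This inequality passes to $\overline{\calC}$. The implication (b)$\Rightarrow$(c) is trivial, so from now on we assume (c).

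\textbf{Step 3. A functional calculus.} Let $\Phi(x)=k(\cdot,x)\in\calH_k$. For a finitely supported real measure $\alpha$ put $\Phi[\alpha]=\int\Phi\,d\alpha$. These vectors are dense in $\calH_k$. Since $k\in\calT$, we have
\[
k(x+a,y)+k(x-a,y)=k(x,y+a)+k(x,y-a).
\]
Hence every even finitely supported real measure $\mu$ satisfies
\begin{equation}\label{symmetric}
\lan\Phi[\mu*\alpha],\Phi[\beta]\ran=\lan\Phi[\alpha],\Phi[\mu*\beta]\ran.
\end{equation}
Put $s_N=\|\Phi[\mu^{*N}*\alpha]\|$. By \eqref{symmetric} we have $s_N^2\le s_0s_{2N}$, and so $s_1^N\le s_0^{N-1}s_N$ for $N=2,4,8,\dots$. If $\mu$ has $q$ atoms, then $\mu^{*N}$ has at most $(N+1)^q$ atoms, and they lie in a ball of radius $O(N)$. Their masses are the Fourier--Bohr coefficients of $\widehat\mu^{\,N}$, so they do not exceed $\|\widehat\mu\|_\infty^N$ in absolute value. Polynomial growth gives $s_N\le CN^p\|\widehat\mu\|_\infty^N$ with $C,p$ independent of $N$. Taking $N$-th roots and letting $N\to\infty$, we obtain $s_1\le\|\widehat\mu\|_\infty s_0$.

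Thus $T_\mu\Phi[\alpha]=\Phi[\mu*\alpha]$ defines a bounded self-adjoint operator with $\|T_\mu\|\le\|\widehat\mu\|_\infty$. If $0\le\widehat\mu\le M$, this bound for $M\delta_0-\mu$ reads $\|MI-T_\mu\|\le M$. So $\widehat\mu\ge0$ implies $T_\mu\ge0$.

\textbf{Step 4. Diagonalization.} Let $C_a$ be the operator $T_\mu$ for $\mu=(\delta_a+\delta_{-a})/2$. These contractions are strongly continuous in $a$, and $2C_aC_{a'}=C_{a+a'}+C_{a-a'}$. By Step 3, $\sum_{i,j}c_ic_jC_{a_i-a_j}\ge0$ for real $c_i$. So for every $h\in\calH_k$, Bochner's theorem gives a finite positive measure $\nu_h$ with
\[
\lan C_ah,h\ran=\int\cos\lan w,a\ran\,d\nu_h(w).
\]
By the product formula, $C_ah\mapsto\cos\lan w,a\ran$ extends to an isometry from the invariant subspace $\overline{\spa}\{C_ah:a\in\R^d\}$ into $L^2(\nu_h)$. It turns $C_a$ into multiplication by $\cos\lan w,a\ran$. The separable space $\calH_k$ is an orthogonal sum of countably many such subspaces. We may therefore regard $\Phi$ as a map into a real space $L^2(\Omega,\nu)$, with $\nu$ $\sigma$-finite. There is a measurable $w:\Omega\to\R^d$ such that, for all $x$ and $a$,
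\begin{equation}\label{dalembert}
\Phi(x+a)+\Phi(x-a)=2\cos\lan w,a\ran\,\Phi(x)\qquad\nu\text{-almost everywhere}.
\end{equation}

\textbf{Step 5. Solving \eqref{dalembert}.} Taking $x=0$, we see that the even part of $\Phi$ is $\cos\lan w,\cdot\ran\,\Phi(0)$. The odd part $\Theta$ also satisfies \eqref{dalembert}. In particular,
\begin{align*}
2\cos\lan w,x-a\ran\,\Theta(a)&=\Theta(x)-\Theta(x-2a),\\
2\cos\lan w,x+a\ran\,\Theta(a)&=\Theta(x+2a)-\Theta(x).
\end{align*}
Subtracting and using \eqref{dalembert} once more, we get
\[
\sin\lan w,x\ran\sin\lan w,a\ran\,\Theta(a)=\sin^2\lan w,a\ran\,\Theta(x).
\]
At each point of $\{w\ne0\}$ choose the first $a$, in a fixed enumeration of $\mathbb Q^d$, with $\sin\lan w,a\ran\ne0$. On this set we get $\Theta(x)=\tau\sin\lan w,x\ran$, where $\tau=\Theta(a)/\sin\lan w,a\ran$ is measurable and independent of $x$. So there are measurable real functions $\rho$ and $b$, with $0\le b\le2\pi$, such that for every $x$
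\[
\Phi(x)=\rho\cos(\lan w,x\ran+b)\qquad\text{almost everywhere on }\{w\ne0\}.
\]
By \eqref{dalembert}, the continuous map $x\mapsto\mathbf 1_{\{w=0\}}\Phi(x)$ satisfies Jensen's equation, so it is affine. Consequently, for some affine functions $\ell_0,\dots,\ell_d$,
\begin{equation}\label{representation}
k(x,y)=\sum_{j=0}^d\ell_j(x)\ell_j(y)+\int_{\{w\ne0\}}\rho^2\cos(\lan w,x\ran+b)\cos(\lan w,y\ran+b)\,d\nu.
\end{equation}

\textbf{Step 6. Approximation.} An affine function $c+\lan v,x\ran$ is the locally uniform limit of $c\cos\lan\varepsilon v,x\ran+\varepsilon^{-1}\sin\lan\varepsilon v,x\ran$ as $\varepsilon\to0$. The latter is a multiple of a single shifted cosine. So the finite sum in \eqref{representation} lies in $\overline{\calC}$. Next, exhaust $\{w\ne0\}$ by increasing sets $\Omega_n$ of finite measure on which $\rho$ and $w$ are bounded. The integral over $\Omega_n$ lies in $\overline{\calC}$, as we see by approximating $(w,b)$ uniformly by simple functions. By Dini's theorem on the diagonal and the Cauchy--Schwarz inequality, these integrals converge locally uniformly to the integral in \eqref{representation}. Hence $k\in\overline{\calC}$.
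\end{proof}

The growth condition cannot be omitted: the Mercer kernel $e^{x_1+y_1}$ is a limit of sums of cosine products with real coefficients, but not with positive ones. The ridge kernel $x_1^2y_1^2$ is not in $\calT$, so it is not a limit of either kind.

\end{document}
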